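# The Price of Removing the Noise: High-Density Diffusion Sampling on Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-density ODE (HD-ODE) of Karczewski, Heinonen and Garg is the reverse diffusion SDE with its noise removed. It finds the denoising mode of Gaussian data, and on images its outputs are more likely than regular samples. We determine its worst case on log-concave data, in dimension $D$ and over a log-SNR range $L$, both above an absolute constant. On such data a regular sample is on average within $D$ nats of the mode. We construct log-concave data on which the HD-ODE, with exact scores, misses the mode by $\Omega(D\log\min\{D,L\})$ nats and is less likely than all but an exponentially small fraction of regular samples. We prove a matching upper bound for all log-concave data. For $D\ge L^{22}$ and $L\to\infty$, the worst case is $(1+o(1))D\log L$. If also $\log D=L^{o(1)}$ and the noise prediction may err by $D^{-1/6}$ in norm, no deterministic estimator with $o(D)$ score evaluations has a smaller leading term. Restoring the noise gives an expected loss of $O(D)$ with $\lceil L^2\rceil$ evaluations.

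## 1 Introduction

Karczewski et al. (2025) derived an ODE that follows the mode of a diffusion model's denoising distribution, provided the mode moves smoothly. The ODE contains an inverse Hessian and third derivatives. Dropping that term leaves the inexpensive HD-ODE, which they justified for Gaussian data. In their CIFAR-10 experiment, no regular sample was more likely than its output. How far beyond Gaussians can this be guaranteed?

Log-concave data are the natural next case. The mode is unique and moves smoothly, so the exact ODE applies and there are no spurious local maxima.

First, we show that the HD-ODE has a guarantee on this whole class. It loses at most about $\log L$ nats per dimension, with no assumption on conditioning or third derivatives.

Then we show that this loss occurs. Since regular samples lose at most one nat per dimension on average, removing the noise can make a sample much *less* likely.

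Finally, we show that the loss is not particular to this ODE. With slightly inexact scores, every deterministic estimator using $o(D)$ evaluations suffers it in the worst case, in the parameter range of Corollary 1.

| Contributions (log-concave data) | Worst-case loss in nats | Where |
|---|---|---|
| HD-ODE, exact scores, large $D$ and $L$ | $\Theta(D\log\min\{D,L\})$ | Theorems 1, 2 |
| The same, for $D\ge L^{22}$ | $D(\log L+O(\log\log L))$ | Theorems 1, 2 |
| Best deterministic estimator, $o(D)$ inexact evaluations, range of Corollary 1 | $(1+o(1))D\log L$ | Theorem 3, Corollary 1 |
| Reverse SDE, $\lceil L^2\rceil$ inexact evaluations | $O(D)$ in expectation | Proposition 2 |

## 2 Mode estimation on log-concave data

### 2.1 Setting

Consider a linear forward process with log-SNR $\lambda_s$, denoised from a threshold time $t$ to time $0$. Put $L=\lambda_0-\lambda_t$ and $R=e^L$. After rescaling space, we can index the process by its noise variance $r\in[1,R]$:

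$$x_r\sim p_r=\mu*\mathcal N(0,rI).$$

Here $\mu$ is the clean data distribution and $p_1$ is the density at the lowest noise level. Rescaling does not affect density ratios. Throughout, $D,L\ge3$, and $\mu$ is log-concave, possibly supported on an affine subspace. The letter $C$ denotes absolute constants.

Given $x_R$, the denoising density is

$$\nu(y)=p(x_1=y\mid x_R)\propto p_1(y)\exp\Big(-\frac{\|y-x_R\|^2}{2(R-1)}\Big).$$

We measure an estimate $y$ of its mode by

$$\operatorname{gap}(y)=\log\max\nu-\log\nu(y).$$

The HD-ODE is

$$\frac{dy_r}{dr}=-\nabla\log p_r(y_r),\qquad y_R=x_R, \tag{1}$$

and its output is $y_1$.

### 2.2 Baselines

For $r<R$, the density $p(x_r\mid x_R)$ is smooth and strongly log-concave. By the implicit function theorem its mode is smooth in $r$. The exact mode-tracking ODE of Karczewski et al. (2025) therefore applies and has gap zero.

For a regular sample $x_1\sim\nu$, a classical inequality (Appendix A) gives

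$$\mathbb E\operatorname{gap}(x_1)\le D,\qquad \mathbb P\big(\operatorname{gap}(x_1)\ge2D\big)\le(2/e)^D. \tag{2}$$

By Jensen's inequality, the mean of $\nu$ also has gap at most $D$.

### 2.3 Approximate dynamics

We call a score model $s$ **$\varepsilon$-accurate** if

$$\sqrt r\,\|s(r,x)-\nabla\log p_r(x)\|\le\varepsilon\qquad\text{for all }r\ge1\text{ and all }x.$$

Thus $\varepsilon$ bounds the error in predicting the noise, a vector of typical norm $\sqrt D$.

In the variables $\tau=1/r$ and $\theta=\tau y_r$, equation (1) says that $d\theta/d\tau$ is the denoiser $y_r+r\nabla\log p_r(y_r)$. Its Euler discretization is as follows.

> **Algorithm 1 (HD-ODE with $N$ evaluations).** Let $\tau_k=e^{-L+kL/N}$ and $\theta_0=x_R/R$. For $k=0,\dots,N-1$, set
> $$\hat a_k=\frac{\theta_k+s(1/\tau_k,\theta_k/\tau_k)}{\tau_k},\qquad\theta_{k+1}=\theta_k+(\tau_{k+1}-\tau_k)\hat a_k.$$
> Return $\theta_N$.

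## 3 Accuracy of the HD-ODE

### 3.1 A guarantee beyond Gaussian data

**Theorem 1 (Log-concave guarantee).** *Let $\kappa=\min\{D,L\}$. For every log-concave $\mu$ and every $x_R$, the output $y$ of (1) satisfies*

$$\operatorname{gap}(y)\le D(\log\kappa+\log\log\kappa+C).$$

*The same holds for Algorithm 1 with $N\ge L^2$ and an $\varepsilon$-accurate score, if $\varepsilon^2\le D/L$.*

The proof is in Appendix B. An unlikely output forces the posterior covariances along the trajectory to be large. Averaging samples from $O(\kappa)$ of these posteriors then produces a distribution of large entropy, by the slicing theorem of Klartag and Lehec (2024). Log-concavity of $\nu$ limits that entropy.

### 3.2 The guarantee is attained

**Theorem 2 (Low-density outputs with exact scores).** *Let $\Lambda=\min\{D^{1/22},L/\log L\}$. There is a log-concave $\mu$ on $\mathbb R^D$ such that, with probability at least $1-e^{-D}$ over $x_R\sim p_R$, the output $y$ of (1) satisfies*

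$$\operatorname{gap}(y)\ge D(\log\Lambda-C)\qquad\text{and}\qquad\log\frac{\max p_1}{p_1(y)}\ge D(\log\Lambda-C).$$

The proof is in Appendix D. Once $\Lambda$ exceeds an absolute constant, (2) shows that a regular sample is more likely than $y$ with probability at least $1-(2/e)^D$. The same holds with $p_1$ in place of $\nu$.

> For $D\ge L^{22}$, the worst-case loss of the HD-ODE on log-concave data is $\log L+O(\log\log L)$ nats per dimension. Regular sampling loses at most one on average.

### 3.3 The probability landscape behind the example

The example is built from an exponentially tilted polytope. Fix integers $m$ and $n\ge m^{20}$, and put $d=m(n+1)$. There are $m$ *switches* $w\in[0,1]^m$ and $m$ *texture blocks* $z_i\in\mathbb R^n$. With $H_k$ the $k$-th harmonic number, define

$$u_i(w)=\frac1{2m}+\Big(1-\frac1{2m}\Big)w_i-\sum_{l<i}\frac{w_l}{(i-l)(i-l+1)},\qquad c_l=H_{m-l+1}-1-\frac1{4m}.$$

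Let $(w,z)$ have density proportional to

$$e^{n\,c\cdot w}\;\mathbf 1\{w\in[0,1]^m,\ \|z_i\|_\infty\le u_i(w)\text{ for all }i\}. \tag{3}$$

We smooth the switches slightly and stretch the coordinates, so that diffusion resolves them in the order $z_1,w_1,z_2,w_2,\dots$ Let $\mu_{m,n}$ be the law of the vector with coordinates

$$\sqrt{S_i}\,z_{ik}\qquad\text{and}\qquad\sqrt{T_i}\,(w_i+\sqrt\eta\,g_i).$$

Here $T_i=n^{20(m-i)+10}$, $S_i=n^{10}T_i$, $\eta=n^{-4/3}$, and the $g_i$ are independent standard Gaussians. This law is log-concave.

The intuition is as follows. Turning $w_j$ on raises the density and widens block $j$, but narrows all later blocks. The HD-ODE flattens block $j$ to nearly zero, which is compatible with either position of the switch. The posterior then prefers to turn $w_j$ off, because the later blocks gain log-volume $n(H_{m-j+1}-1)$. This gain just exceeds the loss in log-density. The HD-ODE goes on to flatten those blocks too, and makes the same trade at every switch.

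**Proposition 1 (The hard distribution).** *There is an absolute $m_0$ such that for $m\ge m_0$, $n\ge m^{20}$ and $\mu=\mu_{m,n}$:*

1. *$\sqrt r\,\|\nabla\log p_r(0)\|\le n^{-1/5}$ for all $r\ge1$.*
2. *Let $R\ge n^{30m}$ and $\|x_R\|_\infty\le n\sqrt R$. If $y$ is the origin or the output of (1), and $f$ is $\nu$ or $p_1$, then $\log(\max f/f(y))\ge d(\log m-3)$.*

The proof is in Appendix C. The origin thus has an almost vanishing score at every noise level, yet its density is far below that of a typical sample.

## 4 Limits of deterministic mode estimation

A deterministic estimator receives $D$, $L$ and $x_R$, evaluates $s$ at up to $N$ adaptively chosen pairs $(r,x)$ with $r\ge1$, and returns a point. It may visit noise levels in any order and use unlimited computation.

**Theorem 3 (Deterministic lower bound).** *Let $\Lambda'=\min\{D^{1/22},L/\log D\}$. For every deterministic estimator with $N\le D/2$ evaluations and every $x_R$, there are a log-concave $\mu$ and a $D^{-1/6}$-accurate score for which its output satisfies*

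$$\operatorname{gap}(y)\ge(D-N)(\log\Lambda'-C).$$

*At each noise level, this score differs from the true one by a constant vector.*

The proof is in Appendix E. Together with Theorem 1, it gives the optimal leading term.

**Corollary 1 (Minimax optimality).** *Let $L\to\infty$ with $L^{22}\le D\le\exp(L^{o(1)})$, $L^2\le N=o(D)$ and $D^{-1/6}\le\varepsilon\le\sqrt{D/L}$. Over log-concave data and $\varepsilon$-accurate scores, the smallest worst-case gap of a deterministic estimator with $N$ evaluations is $(1+o(1))D\log L$. Algorithm 1 attains it.*

Randomness removes the logarithm at the same cost (Appendix F).

**Proposition 2 (Restoring the noise).** *Add independent $\mathcal N(0,(\tau_{k+1}-\tau_k)I)$ noise to each update of Algorithm 1. If $N\ge L^2$ and the score is $\varepsilon$-accurate with $\varepsilon^2\le D/L$, then $\mathbb E\operatorname{gap}(\theta_N)\le CD$ for every log-concave $\mu$ and every $x_R$.*

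> In the range of Corollary 1, the HD-ODE is an optimal deterministic mode estimator, and ordinary stochastic sampling beats it in the worst case by a factor $\Omega(\log L)$.

## 5 Discussion

**The value of the dropped term.** On log-concave data, exact mode tracking has gap zero. Theorems 1 and 2 therefore measure what is lost by omitting its higher-order term. Evaluating that term directly takes about $D$ Jacobian-vector products per step. In the range of Corollary 1, any deterministic improvement of the leading term needs $\Omega(D)$ evaluations in total. This remains true if Jacobian-vector products are allowed (Appendix E).

**The posterior mean.** One exact score gives the mean $x_R+(R-1)\nabla\log p_R(x_R)$, whose gap is at most $D$. So Theorem 3 needs inexact scores. An $\varepsilon$-accurate score can move this estimate by about $\varepsilon e^{L/2}$. Theorem 2 involves no score error.

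**The role of log-concavity.** Without it, no bound in terms of $D$ and $L$ holds for every $x_R$. For $\mu=\frac12(\delta_a+\delta_{-a})$ and $x_R=0$, the HD-ODE returns $0$, whose gap diverges as $\|a\|\to\infty$.

## 6 Related work

**Modes and high-density sampling.** The closest work is Karczewski et al. (2025), whose guarantee for the HD-ODE covers Gaussian data. Park et al. (2024) relate sampler temperature to sample density. Pesme et al. (2025) prove that a different denoiser iteration converges to the denoising mode for log-concave priors with bounded third derivatives. Their $\tilde O(1/k)$ distance bound grows with the noise variance and the third-derivative bound, so it does not conflict with Theorem 3. Lagier et al. (2026) treat MAP estimation for inverse problems, and Vert et al. (2026) study cartoon-like MAP estimates under learned scores. We know of no earlier worst-case analysis of the HD-ODE on log-concave data.

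**Lower bounds from score queries.** Xun and Price (2026) prove query lower bounds for diffusion *sampling*, and Kou and Wang (2026) study parallel rounds. Our lower bound concerns a class on which sampling already gives gap $O(D)$ in $\lceil L^2\rceil$ evaluations. It separates deterministic from randomized mode estimation.

**Techniques.** The $(\tau,\theta)$ parametrization is Eldan's (2013) stochastic localization; see Montanari (2023) for its relation to diffusion models. Our inequality (6) is a variant of the likelihood-tracking formula of Karczewski et al. Lemma 1 adapts Macbeath's (1951) greedy construction of a box around a convex body. Hiding an instance orthogonally to the queries is the resisting-oracle method of Nemirovski and Yudin (1983). Proposition 2 follows the usual stepwise KL analysis of samplers (Chen et al., 2023), with the divergence in the opposite direction.

## 7 Conclusion

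On log-concave data with large $D$ and $L$, the HD-ODE misses the denoising mode by $\Theta(D\log\min\{D,L\})$ nats in the worst case. Its advantage over regular samples therefore cannot be derived from log-concavity, exact scores and a smooth mode-tracking curve. An explanation of its success on images must use more of their structure. Limitations are listed in Appendix G.

## A Notation and standard facts

We write $\operatorname{Ent}$ for differential entropy and $g$ for an independent standard Gaussian. We use four known facts.

**(F1)** Marginals, affine images and convolutions of log-concave measures are log-concave (Prékopa, 1973).

**(F2)** A probability measure proportional to $e^{-\tau\|x\|^2/2}$ times a log-concave measure has covariance at most $I/\tau$ (Brascamp and Lieb, 1976). In particular, $\nabla\log p_r$ is $1/r$-Lipschitz and (1) is well posed.

**(F3)** Every $Y\in\mathbb R^D$ with a log-concave density satisfies $\operatorname{Ent}(Y)\ge\frac12\log\det\operatorname{Cov}Y-CD$ (Klartag and Lehec, 2024, equation (6)).

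**(F4)** Let $X$ have a log-concave density $e^{-W}$ on $\mathbb R^k$, and let $W$ attain its minimum $W_*$. For $0<q\le1$,

$$\mathbb E\,e^{(1-q)(W(X)-W_*)}\le q^{-k},\qquad\text{and hence}\qquad\mathbb EW(X)-W_*\le k$$

(see Fradelizi, 1997; Bobkov and Madiman, 2011). Indeed, place the minimizer at $0$ and integrate $e^{-q(W(x)-W_*)}\le e^{-(W(qx)-W_*)}$. Jensen's inequality and $q\to1$ give the second bound. Taking $q=1/2$ gives the tail bound in (2).

For any $Y$ with $G=\mathbb EW(Y)-W_*$, Gibbs' inequality gives $\operatorname{Ent}(Y)\le qG+\log\int e^{-q(W-W_*)}$. Using (F4) with $q=k/(k+G)$ yields

$$\operatorname{Ent}(Y)\le W_*+k+k\log(1+G/k). \tag{4}$$

## B Proof of Theorem 1

**Lemma 1.** *Let $M_1,\dots,M_K$ be positive definite $D\times D$ matrices. There are an orthonormal basis $(e_i)$, numbers $\gamma_i$, and a set $\mathcal S$ of at most $\min\{K,D\}$ indices such that $e_i^\top M_ke_i\le\gamma_i$ for all $i,k$, and $\det\sum_{k\in\mathcal S}M_k\ge\prod_i\gamma_i$.*

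*Proof.* Recursively choose $(k_i,e_i)$ to maximize $e^\top M_ke$ over all $k$ and all unit vectors $e\perp e_1,\dots,e_{i-1}$. Let $\gamma_i$ be the maximum and $\mathcal S=\{k_1,\dots,k_D\}$.

By first-order optimality, $M_{k_i}e_i\in\operatorname{span}(e_1,\dots,e_i)$. So the vectors $v_i=M_{k_i}e_i/\sqrt{\gamma_i}$ form a triangular matrix with diagonal $\sqrt{\gamma_i}$. For the same reason, the vectors $M_k^{1/2}e_i/\sqrt{\gamma_i}$ with $k_i=k$ are orthonormal, which gives $\sum_{i:k_i=k}v_iv_i^\top\preceq M_k$. Sum over $k\in\mathcal S$ and take determinants. ∎

**Likelihood along the trajectory.** Write $W=-\log\nu$ and $\omega=1-1/R$. For both algorithms, write

$$\theta(\tau)=x_R/R+\int_{\tau_0}^\tau b,$$

so that the output is $y=\theta(1)$. Let $\pi_\tau(dx)\propto e^{\theta(\tau)\cdot x-\tau\|x\|^2/2}\mu(dx)$ be the posterior of the clean data. Its covariance satisfies $A_\tau\preceq I/\tau$ by (F2). For (1), $b(\tau)$ is the mean of $\pi_\tau$. For Algorithm 1, $b=\hat a_k$ on $[\tau_k,\tau_{k+1})$.

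Expanding the square shows that, for a normalizing function $F$ with $F(\tau_0)=0$,

$$\frac{d\pi_\tau}{d\pi_{\tau_0}}(x)=\exp\Big(F(\tau)-\frac12\int_{\tau_0}^\tau\|x-b\|^2\Big),\qquad F'(\tau)=\frac12\mathbb E_{\pi_\tau}\|X-b(\tau)\|^2. \tag{5}$$

By the Brownian bridge formula, $\nu$ is the law of $x_R/R+\omega X+\sqrt\omega\,g$ with $X\sim\pi_{\tau_0}$. Cauchy–Schwarz gives $\|y-x_R/R-\omega X\|^2\le\omega\int_{\tau_0}^1\|b-X\|^2$. Therefore $\nu(y)\ge(2\pi\omega)^{-D/2}e^{-F(1)}$, and

$$W(y)\le\tfrac D2\log2\pi+F(1). \tag{6}$$

Define $Y_\tau=x_R/R+\omega X+\sqrt\omega\,g$ with $X\sim\pi_\tau$. It is log-concave, and

$$\omega^2(I+A_\tau)\preceq\operatorname{Cov}Y_\tau\preceq I+A_\tau.$$

Data processing and (5) give $\operatorname{KL}(Y_\tau\|\nu)\le\operatorname{KL}(\pi_\tau\|\pi_{\tau_0})\le F(\tau)$. Since Gaussians maximize entropy at fixed covariance,

$$\mathbb EW(Y_\tau)=\operatorname{Ent}(Y_\tau)+\operatorname{KL}(Y_\tau\|\nu)\le\tfrac12\log\det\big(2\pi e(I+A_\tau)\big)+F(\tau). \tag{7}$$

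**One time per scale.** For $j=1,\dots,K=\lceil L\rceil$, let $J_j=[e^{-j},e^{1-j}]\cap[\tau_0,1]$. Choose $\tau_j^*\in J_j$ to maximize $\tau\operatorname{tr}A_\tau$, which is at most $D$. Abbreviate $A_j=A_{\tau_j^*}$ and $Y_j=Y_{\tau_j^*}$. We claim that

$$2F(\tau)\le\sum_{k\ge j}\tau_k^*\operatorname{tr}A_k+5D\qquad\text{for }\tau\in J_j. \tag{8}$$

For (1), this follows from $2F'=\operatorname{tr}A_\tau$ and $\int_{J_k}d\tau/\tau\le1$.

For Algorithm 1, put $h=L/N\le1/L$. Within a step, $F''=-\frac14\operatorname{Var}_{\pi_\tau}\|X-b\|^2\le0$. Also, $\hat a_i$ is within $\varepsilon/\sqrt{\tau_i}$ of the mean of $\pi_{\tau_i}$. So step $i$ increases $2F$ by at most

$$(e^h-1)(\tau_i\operatorname{tr}A_{\tau_i}+\varepsilon^2)\le h\,\tau_i\operatorname{tr}A_{\tau_i}+h^2D+2h\varepsilon^2.$$

Each $J_k$ contains at most $1+1/h$ grid points. The excess over the sum in (8) is therefore at most $KhD+Nh^2D+2L\varepsilon^2\le5D$.

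**A common bound.** Apply Lemma 1 to $M_k=I+A_k$, and put $\Gamma=\frac12\sum_i\log\gamma_i$. Each $\gamma_i$ is at least $1$. For all $i$ and $j$,

$$\sum_{k\ge j}\tau_k^*\,e_i^\top A_ke_i\le\sum_{k\ge j}\min\{1,e^{1-k}\gamma_i\}\le\log_+(e^{1-j}\gamma_i)+3,$$

$$\log(e_i^\top M_je_i)\le\log\min\{\gamma_i,2e^j\}.$$

The two right-hand sides sum to at most $\log\gamma_i+5$. Hadamard's inequality and (6)–(8) now give, for an absolute $C_1$,

$$W(y)\le\Gamma+C_1D,\qquad\mathbb EW(Y_j)\le\Gamma+C_1D\quad\text{for all }j.$$

**Averaging.** Let $\bar Y$ be the average of independent copies of $Y_j$, $j\in\mathcal S$. It is log-concave, and convexity of $W$ gives $\mathbb EW(\bar Y)\le\Gamma+C_1D$. Its covariance is at least $\omega^2|\mathcal S|^{-2}\sum_{k\in\mathcal S}M_k$, with $\omega\ge1/2$ and $|\mathcal S|\le2\kappa$. By Lemma 1 and (F3),

$$\operatorname{Ent}(\bar Y)\ge\Gamma-D\log\kappa-CD.$$

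Put $v=(\Gamma+C_1D-W_*)/D$, so that $0\le\operatorname{gap}(y)\le Dv$. Comparing the last display with (4) gives

$$v\le\log\kappa+\log(1+v)+C.$$

This first implies $v\le2\log\kappa+C$. Substituting back gives $v\le\log\kappa+\log\log\kappa+C$. ∎

## C Proof of Proposition 1

Throughout, $m$ exceeds an absolute constant, and all $O(\cdot)$ constants are absolute.

### C.1 The harmonic identity

On $[0,1]^m$ we have $u_i\le1$. Every row and every column of the constant matrix $(\partial_lu_i)$ has $\ell_1$ norm at most $2$. Also $|c_l|\le m$, and

$$\sum_lc_l=(m+1)H_m-2m-\tfrac14\ge m(\log m-2). \tag{9}$$

Let $w^{(j)}$ have its first $j$ coordinates equal to $0$ and the rest equal to $1$. By telescoping, $u_i(w^{(j)})=1/(i-j)$ for $i>j$. For $i\le j$ it equals $1/(2m)$.

Put $\Phi_j(w)=c\cdot w+\sum_{i>j}\log u_i(w)$. For $l\ge j\ge1$,

$$\begin{aligned}\partial_l\Phi_j(w^{(j)})&=c_l+(l-j)\Big(1-\frac1{2m}\Big)-\sum_{k=1}^{m-l}\frac{k+l-j}{k(k+1)}\\&=(l-j)\Big(\frac1{m-l+1}-\frac1{2m}\Big)-\frac1{4m}.\end{aligned} \tag{10}$$

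This equals $-1/(4m)$ for $l=j$ and is at least $1/(4m)$ for $l>j$. For $l<j$ we only need $|\partial_l\Phi_j(w^{(j)})|\le3m$.

### C.2 Each switch is off when it is resolved

Write the coordinates of a point $y\in\mathbb R^d$ as $\sqrt{S_i}\,\bar z_{ik}$ and $\sqrt{T_i}\,\bar w_i$. At noise level $r$, put

$$\zeta_i=r/S_i,\qquad\xi_i=r/T_i,\qquad\beta_i=\eta+\xi_i.$$

The event $x_r=y$ is an observation of $z_{ik}$ and $w_i$ with independent Gaussian noise of variances $\zeta_i$ and $\beta_i$. Let $\langle\cdot\rangle$ denote the posterior mean. By Tweedie's formula, the coordinates of $\sqrt r\,\nabla\log p_r(y)$ are

$$\frac{\langle z_{ik}\rangle-\bar z_{ik}}{\sqrt{\zeta_i}}\qquad\text{and}\qquad\frac{\sqrt{\xi_i}}{\beta_i}\big(\langle w_i\rangle-\bar w_i\big). \tag{11}$$

Call $y$ **central** at level $r$ if, for all $i$ and $k$,

$$|\bar z_{ik}|\le n^{-1/2}(1+\zeta_i),\qquad|\bar w_i|\le n^{-1/2}(1+\xi_i).$$

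**Lemma 2.** *If $y$ is central at level $r$ and $n^{-5}\le\xi_j\le n^5$, then $\langle w_j\rangle\le8m^2/n$.*

*Proof.* The choice of scales gives $\zeta_i\le n^{-5}$ for $i\le j$ and $\zeta_i\ge n^5$ for $i>j$. Likewise, $\xi_l\le n^{-15}$ for $l<j$ and $\xi_l\ge n^{15}$ for $l>j$.

Integrating out $z$, the posterior density of $w$ on the cube is proportional to $e^{n\Psi}$, where

$$\Psi(w)=c\cdot w+\sum_if_i(u_i(w))-\sum_l\frac{(w_l-\bar w_l)^2}{2n\beta_l},$$

$$f_i(u)=\frac1n\sum_{k=1}^n\log\int_{-u}^ue^{-(z-\bar z_{ik})^2/(2\zeta_i)}\,dz,$$

and $f_i(u)=-\infty$ for $u\le0$. By (F1), $\Psi$ is concave.

Let $B=\{w\in[0,1]^m:\|w-w^{(j)}\|_\infty\le m^{-4}\}$. On $B$, every $u_i$ lies in $[1/(3m),1]$. For $u$ in this interval there are two cases.

- If $i>j$, the logarithm of each integrand varies by $O(n^{-1/2})$ on $[-1,1]$. Hence $f_i'(u)=(1+O(n^{-1/2}))/u$.
- If $i\le j$, both $|\bar z_{ik}|$ and $\sqrt{\zeta_i}$ are at most $u/2$. Each integral is then at least $\sqrt{\zeta_i}$, so $0\le f_i'(u)\le2e^{-u^2/(8\zeta_i)}/\sqrt{\zeta_i}\le16\sqrt{\zeta_i}/u^2=O(m^{-2})$.

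On $B$ we also have $1/u_i(w)=1/u_i(w^{(j)})+O(m^{-2})$. The column bound on $(\partial_lu_i)$ therefore gives

$$\partial_l\Psi(w)=\partial_l\Phi_j(w^{(j)})+O(m^{-2})+\frac{\bar w_l-w_l}{n\beta_l}\qquad(w\in B).$$

We now determine signs using (10).

- For $l>j$, the last term has magnitude at most $1/n$. So $\partial_l\Psi>0$ on $B$.
- For $l=j$, it is at most $n^{-1/2}/(n\eta)=n^{-1/6}\le m^{-3}$, since $w_j\ge0$ and $(1+\xi_j)/\beta_j\le1/\eta$. So $\partial_j\Psi\le-1/(8m)$ on $B$.
- For $l<j$ and $w_l=m^{-4}$, it is at most $-m^{-4}/(4n\eta)\le-m^2/4$. So $\partial_l\Psi<0$ on that face of $B$.

A maximizer $w^*$ of $\Psi$ on $B$ thus has $w_l^*=1$ for $l>j$, $w_j^*=0$, and $w_l^*<m^{-4}$ for $l<j$. It is a local maximizer on the cube, and hence a global one. In particular, $\partial_l\Psi(w^*)(w_l-w_l^*)\le0$ for each $l$ and each $w$ in the cube. Concavity gives

$$\Psi(w)\le\Psi(w^*)-\frac{w_j}{8m}.$$

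By (F4) in dimension $m$, $n\langle\Psi(w^*)-\Psi(w)\rangle\le m$. The lemma follows. ∎

### C.3 Part 1

The origin is central at every level, and its texture scores vanish by symmetry. At most one $j$ has $\xi_j\in[n^{-5},n^5]$. By Lemma 2 and $\sqrt{\xi_j}/\beta_j\le1/(2\sqrt\eta)$, its coordinate in (11) is at most $4m^2n^{-1/3}\le4n^{-7/30}$. Every other switch has $\sqrt{\xi_l}/\beta_l\le1/n$. The norm is therefore at most $4n^{-7/30}+m/n\le n^{-1/5}$.

### C.4 Part 2: the trajectory stays central

At $r=R$, all $\zeta_i$ and $\xi_i$ are at least $n^{10}$. The hypothesis on $x_R$ then gives $|\bar z_{ik}|\le n^{-4}\zeta_i$ and $|\bar w_i|\le n^{-4}\xi_i$.

**Textures.** Drop the indices. Given $w$, the posterior of $z$ is $\mathcal N(\bar z,\zeta)$ restricted to a symmetric subinterval of $[-1,1]$. Its mean vanishes at $\bar z=0$. The derivative of this mean in $\bar z$ is the variance divided by $\zeta$, which is at most $\min\{1,1/\zeta\}$. Averaging over $w$ gives $\langle z\rangle=\chi\bar z$ with $0\le\chi\le\min\{1,1/\zeta\}$.

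By (11), equation (1) reads $d\bar z/d\zeta=(1-\chi)\bar z/\zeta$. As $\zeta$ decreases to $1$, the ratio $|\bar z|/\zeta$ grows by a factor at most $\exp\int_1^\infty\zeta^{-2}d\zeta=e$. After that, $|\bar z|$ does not increase. So $|\bar z|\le en^{-4}(1+\zeta)$ throughout.

**Switches.** Here equation (1) reads

$$\frac{d}{d\xi_l}\frac{\bar w_l}{\beta_l}=-\frac{\langle w_l\rangle}{\beta_l^2}.$$

Suppose the trajectory has been central so far. Integrate, using Lemma 2 on $[n^{-5},n^5]$ and $0\le\langle w_l\rangle\le1$ elsewhere. This gives

$$\frac{|\bar w_l|}{\beta_l}\le n^{-4}+n^{-5}+\frac{8m^2}{n\beta_l}+\frac{n^{-5}}{\eta^2}.$$

Hence $|\bar w_l|\le8m^2/n+3n^{-7/3}\beta_l\le\frac12n^{-1/2}(1+\xi_l)$.

Both estimates are strictly stronger than centrality. By continuity, the trajectory remains central down to $r=1$.

### C.5 Part 2: central points have low density

Let $y$ be central at level $1$, which covers both the origin and the output of (1). At this level $\zeta_i,\xi_i\le n^{-10}$ and $\beta_i\le2\eta$. Up to a constant factor, $p_1(y)$ equals

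$$Q(y)=\int_{[0,1]^m}e^{nc\cdot w}\prod_{i,k}\mathbb P\big(|\bar z_{ik}+\sqrt{\zeta_i}\,g|\le u_i(w)\big)\prod_l\mathcal N(w_l;\bar w_l,\beta_l)\,dw.$$

Bounding the probabilities by $1$ and integrating over $\mathbb R^m$ gives

$$\log Q(y)\le nc\cdot\bar w+\frac{n^2}2\sum_lc_l^2\beta_l\le n\big(2m^2n^{-1/2}+m^3n^{-1/3}\big)\le n.$$

Let $y^\star$ have $\bar z=0$ and $\bar w=(1,\dots,1)$. Restrict its integral to $w_l\in[1-\sqrt{\beta_l},1]$, a box of Gaussian mass at least $3^{-m}$. On this box $\|w-w^{(0)}\|_\infty\le m^{-4}$, so $u_i\ge1/(3m)$ and $c\cdot w\ge\sum_lc_l-m^{-2}$. By Chebyshev's inequality, the product of probabilities is at least $1-9m^3n^{-9}\ge1/2$. With (9),

$$\log Q(y^\star)\ge nm(\log m-2)-n.$$

Finally, all coordinates of $y$ and $y^\star$ have magnitude at most $\sqrt{S_1}\le n^{-5}\sqrt R$. Therefore

$$\big|\|y-x_R\|^2-\|y^\star-x_R\|^2\big|\le5dn^{-4}R,$$

and replacing $p_1$ by $\nu$ changes the log-ratio by at most $1$. For both densities,

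$$\log\frac{f(y^\star)}{f(y)}\ge nm(\log m-2)-3n\ge d(\log m-3).\qquad∎$$

## D Proof of Theorem 2

Let $m=\lfloor\min\{D^{1/22},L/(600\log L)\}\rfloor$ and $n=m^{20}$. If $m$ is below an absolute constant, the claim is trivial after enlarging $C$. Otherwise, $R\ge n^{30m}$ and $d\le2D/m$.

Let $\mu$ be the product of $k=\lfloor D/d\rfloor$ copies of $\mu_{m,n}$ and a point mass on the remaining coordinates. Equation (1) decouples across factors. Both quantities in the theorem are sums of nonnegative contributions from the factors.

Each coordinate of $x_R\sim p_R$ is the sum of a variable bounded by $\sqrt R$ and a centered Gaussian of variance at most $2R$. So the copies violate $\|x_R\|_\infty\le n\sqrt R$ independently, each with probability at most $2de^{-(n-1)^2/4}\le e^{-n^2/5}$. The probability that at least $k/m$ copies do so is at most

$$2^ke^{-n^2k/(5m)}\le e^{-2kd}\le e^{-D}.$$

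Outside this event, Proposition 1 bounds both quantities below by $(1-1/m)kd(\log m-3)\ge D(\log m-4)$. ∎

## E Proof of Theorem 3

Let

$$m=\Big\lfloor\min\Big\{D^{1/22},\frac L{30\log D}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\frac{D-N-2}m\Big\rfloor-1.$$

Again we may assume $m$ is large. Then $n\ge D^{10/11}\ge m^{20}$, $R\ge n^{30m}$, and $D-N-2-m\le d\le D-N-2$.

Run the estimator on the score $-x/r$. Let $V$ be the span of $x_R$, the query points and the output $y$, so $\dim V\le N+2$. Choose a $d$-dimensional subspace $V'\perp V$, and let $\mu$ be $\mu_{m,n}$ embedded in $V'$ by a linear isometry. Define

$$s(r,x)=\nabla\log p_r(x)-\nabla\log p_r(0).$$

By Proposition 1(1), its error is at most $n^{-1/5}\le D^{-1/6}$.

The density $p_r$ is a product over $V'$ and its orthogonal complement, where it is $\mathcal N(0,rI)$. Hence $s(r,x)=-x/r$ for all $x\in V$. By induction over the queries, the estimator run on $s$ makes the same queries and returns the same $y$.

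The density $\nu$ also factorizes, and both $x_R$ and $y$ project to $0$ in $V'$. Proposition 1(2) gives

$$\operatorname{gap}(y)\ge d(\log m-3)\ge(D-N)(\log m-4).\qquad∎$$

A Jacobian-vector product is handled by adding both its point and its direction to $V$. It therefore counts as two evaluations.

## F Proof of Proposition 2

Fix a step and its starting point $\theta_k$. Put $\Delta=\tau_{k+1}-\tau_k$ and $\rho=\Delta/\tau_k\le2L/N\le1$. The exact reverse process has increment $\Delta X+\sqrt\Delta\,g$, where $X$ follows the current posterior, and its final law is $\nu$. The algorithm has increment $\Delta\hat a_k+\sqrt\Delta\,g$. The KL divergence of the algorithm's step from the exact step is therefore $\operatorname{KL}(g\,\|\,U+g)$, where $U=\sqrt\Delta(X-\hat a_k)$.

We have $\|\mathbb EU\|^2\le\rho\varepsilon^2$ and $\operatorname{Cov}U\preceq\rho I$. Let $\phi(x)=\mathbb E[U\mid U+g=x]$. By (F2),

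$$0\preceq\nabla\phi(x)=\operatorname{Cov}(U\mid U+g=x)\preceq\frac\rho{1+\rho}I.$$

The law of $U+g$ has score $\phi(x)-x$, so it is $\frac1{1+\rho}$-strongly log-concave. For an $\alpha$-strongly log-concave reference measure, KL divergence is at most $1/(2\alpha)$ times the relative Fisher information (Bakry and Émery, 1985). Thus $\operatorname{KL}(g\,\|\,U+g)\le\mathbb E\|\phi(g')\|^2$ for an independent standard Gaussian $g'$.

Since $\phi$ is $\rho$-Lipschitz and $\mathbb E\phi(U+g)=\mathbb EU$,

$$\mathbb E\|\phi(g')\|^2\le2\|\mathbb EU\|^2+2\rho^2\,\mathbb E\|g'-g-U\|^2\le C(\rho\varepsilon^2+\rho^2D).$$

The chain rule and data processing give $\operatorname{KL}(\theta_N\|\nu)\le C(L\varepsilon^2+DL^2/N)\le CD$. By the variational formula for KL divergence and (F4) with $q=1/2$,

$$\tfrac12\mathbb E\operatorname{gap}(\theta_N)\le\operatorname{KL}(\theta_N\|\nu)+\log\mathbb E_\nu e^{\operatorname{gap}/2}\le CD+D\log2.\qquad∎$$

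## G Limitations

**Scale.** The constants and the exponent $22$ are not optimized. The example needs dimensions and log-SNR ranges far beyond those of current image models. It limits what can be proved about the HD-ODE and does not contradict the experiments of Karczewski et al.

**Sharpness.** We determine the leading constant for $D\ge L^{22}$. In general we determine only the order, and the $D\log\log L$ term remains open.

**Oracle model.** In Theorem 3, the data may depend on the estimator and on $x_R$, which is a fixed input. The theorem does not cover estimators that use a random $x_R$ as a source of randomness. Our upper bounds with inexact scores assume a uniform error bound, which is stronger than a small score-matching loss.
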